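\documentclass[a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\xm}{x_{\mathrm{min}}}
\newcommand{\hf}{\hat f_M}
\newcommand{\hL}{\hat L}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[Global convergence of a kinetic variable-sample method]{Global convergence of a kinetic variable-sample method: loss of consensus and second-order accuracy}
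\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{82B40, 65K10, 90C15, 90C26}
\keywords{Global optimization, variable-sample methods, consensus-based optimization, Boltzmann equation, long-time behaviour}

\begin{abstract}
We study the Boltzmann-type equation by which Bonandin and Herty describe a variable-sample particle method for minimizing an expected cost. Their convergence theorem requires the collision parameters and the initial variance to be exponentially small in the inverse temperature $\alpha$. For costs with a unique nondegenerate global minimizer, we remove both restrictions and show that the long-time behaviour is governed by the ratio of $\alpha$ to the sample size $M$. If $\alpha/M$ is small, the particles reach consensus with optimality gap $O(\log\alpha/\alpha)$. If $\alpha/M$ is large and the sampling noise is nondegenerate, consensus never forms, but the mean position stays within $O(1/M)$ of the minimizer after a time $O(\log M)$. This is the square of the error of the sample average approximation, and it is optimal as a bound uniform in $\alpha$. When $\alpha$ is a large multiple of $M$, the solution converges exponentially fast to a steady state whose mean has optimality gap $O(\alpha^{-2})$.
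\end{abstract}
\maketitle

\section{Introduction}

Many decisions must be taken before the data that determine their cost are known. Modelling the data by a random vector $\bfY$ with values in $E\subset\R^k$ leads to the stochastic optimization problem
\[
\min_{x\in\R^d}\big\{f(x):=\EE F(x,\bfY)\big\},
\]
where $F$ may be non-convex in $x$. We write $\xm$ for the global minimizer. The expectation is seldom available, and one works instead with the random function
\[
\hf(x):=\frac1M\sum_{j=1}^M F(x,\bfY^{(j)})
\]
built from $M$ independent copies of $\bfY$. The sample average approximation (SAA) minimizes one realization of $\hf$, and typically misses $\xm$ by a distance of order $M^{-1/2}$ \cite{SDR}. Variable-sample strategies draw a new sample at every step \cite{HdM}.

Consensus-based optimization (CBO) \cite{PTTM,CCTT} and its kinetic counterpart \cite{BBP} are derivative-free methods in which particles move towards their barycentre, computed with Gibbs weights at inverse temperature $\alpha$. Bonandin and Herty combined them first with the SAA, in the algorithm CBO-FFS \cite{BH0}, and then with variable samples, in the algorithm LKBO-FVSe \cite{BH}. The latter is described by a Boltzmann-type equation with drift parameter $\lambda$ and noise parameter $\sigma$. For bounded costs with bounded first and second derivatives, their main theorem \cite[Corollary 2.10]{BH} states that the mean position $m(t)$ tends to a point $\tilde x$ with
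\begin{equation}\label{eq:old}
f(\tilde x)\le f(\xm)+r(\alpha)+\frac{\log2}{\alpha},\qquad
r(\alpha):=-\frac1\alpha\log\int e^{-\alpha f}dg_0-f(\xm)\ge0 .
\end{equation}
Its two hypotheses on the parameters and on the variance $V(0)$ of the initial distribution $g_0$ imply
\begin{equation}\label{eq:oldhyp}
\lambda^2+\kappa\sigma^2<\frac{\lambda}{C_\alpha},\qquad V(0)<\frac{1}{16\alpha^2c_1^2C_\alpha},
\end{equation}
where $\kappa\in\{1,d\}$, $c_1$ bounds $|\nabla f|$, and $C_\alpha\ge e^{\alpha(\sup f-\inf f)}$. For fixed $\lambda,\sigma$, or for fixed $g_0$ of positive variance, one therefore cannot take $\alpha$ large in \eqref{eq:old}.

More is known when the objective is evaluated exactly. Fornasier, Klock and Riedl \cite{FKR} proved global convergence of CBO without a small initial variance, up to a finite time that depends on the target accuracy; see \cite{FS,BRV} for extensions. Infinite horizons have been treated for modified dynamics, with a rescaled consensus point \cite{HKS}, with non-vanishing noise \cite{BDP,FHKM}, or with regularized weights and scalar noise \cite{CLS}. Two of these works are close to ours. Bianchi, Dragomir and Priser \cite{BDP} clip the consensus point and keep the noise intensity constant. Their law stays Gaussian, and its mean follows a contracting flow up to an error $O(1/\alpha)$. Choi, Lee and Song \cite{CLS} obtain consensus near a nondegenerate minimizer with parameters independent of $\alpha$. For noisy objectives, Bellavia and Malaspina \cite{BM} analyse a discrete CBO scheme. We know of no result that removes \eqref{eq:oldhyp} for LKBO-FVSe, or that identifies the effect of resampling on its long-time behaviour.

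In this paper we do both, for the unmodified equation of \cite{BH} with isotropic or anisotropic exploration. We assume that $\xm$ is unique and nondegenerate. The cost may be bounded or grow quadratically, and away from $\xm$ it need only be locally Lipschitz. Our main result, Theorem \ref{thm:main}, concerns nondegenerate sampling noise and the whole range $\lambda^2+\kappa\sigma^2<2\lambda$ in which the variance can decrease. If $M$ and $\alpha/M$ exceed fixed constants, then
\[
|m(t)-\xm|\le\frac CM,\qquad f(m(t))-f(\xm)\le\frac{C}{M^2},\qquad \frac1{CM}\le V(t)\le\frac CM
\]
for all $t\ge C\log M$. If $\alpha$ is a large fixed multiple of $M$, then $m(t)$ has a limit $\tilde x$, and \eqref{eq:old} improves to
\[
f(\tilde x)\le f(\xm)+C\alpha^{-2}.
\]
Theorem \ref{thm:cons} treats small $\alpha/M$. There consensus does form, with gap $O(\log\alpha/\alpha)$, under a condition on $\lambda,\sigma$ that does not involve $\alpha$. Consensus is thus lost when $\alpha$ is of the order of $M$.

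The main proof has three steps. First, the fluctuations of the minimizer of $\hf$ keep the distribution spread out at the scale $M^{-1/2}$, and this lets the consensus point follow that minimizer for all times. Second, averaging over the sample makes the consensus point depend only weakly on the distribution, which yields a contraction. Third, at the scale $M^{-1/2}$ the equation is invariant under reflection about $\xm$ up to an error $O(M^{-1/2})$. The contraction passes this approximate symmetry to the solution, and the leading error in the mean cancels.

Section \ref{sec:main} contains the model, the theorems and their proofs. Section \ref{sec:ex} gives examples, a lower bound and a comparison with fixed samples. Open questions are collected in Section \ref{sec:concl}.

\section{Long-time analysis of the kinetic model LKBO-FVSe}\label{sec:main}

We recall the model in Subsection \ref{ss:model} and rescale it in Subsection \ref{ss:scale}. The estimates of Subsections \ref{ss:mass} and \ref{ss:stab} lead to the main theorem in Subsection \ref{ss:conv}. Subsection \ref{ss:cons} depends only on Subsection \ref{ss:model}.

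\subsection{From the collision rule to the moment equations}\label{ss:model}

The consensus point of a probability measure $g$ is the random vector
\[
x^\alpha[g]:=\frac{\int x\,e^{-\alpha\hf(x)}dg(x)}{\int e^{-\alpha\hf(x)}dg(x)} .
\]
Let $\lambda,\sigma>0$. Set $D_i(u)=|u|$ and $\kappa=d$ for isotropic exploration, and $D_i(u)=|u_i|$ and $\kappa=1$ for anisotropic exploration. A collision with a random vector $c$ moves a particle from $x$ to $x'$, where
\begin{equation}\label{eq:coll}
x'_i=c_i+(1-\lambda)(x_i-c_i)+\sigma D_i(x-c)\,\xi_i,\qquad i=1,\dots,d,
\end{equation}
and $\xi\sim\mathcal N(0,I_d)$ is independent of $c$. Let $P_c(x,\cdot)$ be the law of $x'$. Throughout the paper we assume
\[
\mu:=2\lambda-\beta>0,\qquad\text{where }\beta:=\lambda^2+\kappa\sigma^2 .
\]
In law, $x'=c+A(x-c)$ with $A=(1-\lambda)I_d+\sigma\Xi$. Here $\Xi$ has independent standard Gaussian entries in the isotropic case, and $\Xi=\operatorname{diag}(\xi)$ in the anisotropic case. In both cases $\EE|Au|^2=\rho^2|u|^2$, with $\rho^2:=1-\mu\in(0,1)$.

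With unit collision frequency, the Boltzmann equation of \cite{BH} has the integral form
\begin{equation}\label{eq:boltz}
g_t=e^{-t}g_0+\int_0^te^{-(t-s)}g_sP_{c_s}\,ds,
\end{equation}
with $c_s=x^\alpha[g_s]$. A \emph{solution} is a weakly continuous curve of probability measures, with locally bounded second moments, that satisfies this equation. We also use \eqref{eq:boltz} with prescribed random vectors $c_s$, which we call the \emph{driver}. Iterating \eqref{eq:boltz} shows that $g_t$ is the average of $g_0P_{c_{t_1}}\cdots P_{c_{t_n}}$ over the points $t_1<\dots<t_n$ of a unit Poisson process on $[0,t]$.

As in \cite{BH}, put
\[
m(t):=\int x\,dg_t,\qquad V(t):=\frac12\int|x-m(t)|^2dg_t,\qquad x^\alpha(t):=\EE\,x^\alpha[g_t],
\]
and let $\cE(t):=\int|x|^2dg_t$. For every driver that is locally bounded in $L^2$,
\begin{equation}\label{eq:mom}
\dot m=\lambda(\EE c_t-m),\qquad \dot V=-\mu V+\frac\beta2\,\EE|c_t-m|^2,\qquad \dot\cE\le-\frac\mu2\cE+C\,\EE|c_t|^2 .
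\end{equation}
The two identities follow by testing with $x$ and $|x|^2$, as in \cite[Subsection 2.2]{BH}. The inequality follows from $\|x'\|_{L^2}\le\rho|x|+2\|c\|_{L^2}$.

The model commutes with translations and is unchanged when a function of $\bfy$ is added to $F$. We therefore normalize
\[
\xm=0,\qquad F(0,\bfy)=0\quad\text{for all }\bfy\in E .
\]
Balls are denoted by $B_r(x)$, and $B_r:=B_r(0)$. Gradient bounds for Lipschitz functions are meant almost everywhere.

\begin{assumption}\label{as:F}
The function $F$ is measurable and locally Lipschitz in $x$. There are $\delta>0$, $r_0\in(0,1]$, $R\ge2$ and $L:E\to[1,\infty)$ with $\EE e^{\delta L(\bfY)^2}<\infty$ such that the following hold.
\begin{enumerate}[(1)]
\item One of these alternatives holds for all $\bfy$:
\begin{enumerate}[(a)]
\item $|\nabla_xF(x,\bfy)|\le L(\bfy)$ on $\R^d$, and $F(x,\bfy)\ge\delta$ for $|x|\ge R$;
\item $|\nabla_xF(x,\bfy)|\le L(\bfy)(1+|x|)$ and $F(x,\bfy)\ge\delta|x|^2-L(\bfy)(1+|x|)$ on $\R^d$.
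\end{enumerate}
\item On $B_{r_0}$, $F(\cdot,\bfy)$ is of class $\mathcal C^3$, with second and third derivatives bounded by $L(\bfy)$.
\item $f(x)>0$ for $x\ne0$, and $H:=\nabla^2f(0)$ is positive definite.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:g}
For some $\delta_0>0$, $\int|x|^2dg_0\le1/\delta_0$, and the restriction of $g_0$ to $B_{r_0}$ has a density with values in $[\delta_0,1/\delta_0]$.
\end{assumption}

Since $r_0$ and $\delta_0$ may be small, every nondegenerate Gaussian is allowed, and so is the uniform law on any box with $\xm$ in its interior. Both assumptions are in force from now on. The letter $C$ denotes constants that may depend on $d,\lambda,\sigma$, on $F$, on the law of $\bfY$ and on the constants above, but never on $\alpha$, $M$ or $t$. ``Large'' means larger than such a constant.

Let $\hL:=M^{-1}\sum_jL(\bfY^{(j)})$. We use the standard moment and tail bounds for sums of independent sub-Gaussian variables \cite[Sections 2.5--2.6]{Ver}, in particular
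\begin{equation}\label{eq:subg}
\EE e^{s\hL}\le e^{C(s+s^2/M)},\qquad s\ge0 .
\end{equation}
In case (b) we have $\hf(x)\ge\delta|x|^2/2$ for $|x|\ge C\hL$. Hence, in both cases and for every sample,
\begin{equation}\label{eq:basic}
\begin{gathered}
\hf\ge\delta\ \text{ outside }B_{C\hL},\qquad \hf\le\delta\ \text{ in }B_{1/(C\hL)},\\
\min\hf\ge-C\hL^2,\qquad |\nabla\hf|\le C\hL^2\,(1+\hf-\min\hf).
\end{gathered}
\end{equation}
Splitting the numerator of $x^\alpha[g]$ at $|x|=C\hL$ and using the first line gives
\begin{equation}\label{eq:crude}
|x^\alpha[g]|\le C\hL+\frac{\int|x|\,dg}{g(B_{1/(C\hL)})} .
\end{equation}
A solution satisfies $g_t\ge e^{-t}g_0$. On bounded time intervals, $|x^\alpha[g_t]|$ is therefore at most a multiple of $\hL^d$. By dominated convergence, $t\mapsto x^\alpha[g_t]$ is continuous in $L^p$ for every $p<\infty$.

\begin{remark}
Solutions exist. Take the delayed driver $c_s=x^\alpha[g_{\max\{s-1/n,0\}}]$ and solve \eqref{eq:boltz} step by step. These approximations are uniformly Lipschitz in time for the total variation. By \eqref{eq:mom}, \eqref{eq:crude} and Gr\"onwall's inequality, their second moments are locally bounded, uniformly in $n$. A subsequence converges locally uniformly in the Wasserstein distance $W_1$, and dominated convergence shows that the limit is a solution. Our results hold for every solution, so uniqueness is not needed.
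\end{remark}

\subsection{Derivation of a rescaled model with a Gaussian scatterer}\label{ss:scale}

Up to the end of Subsection \ref{ss:conv}, we require the sampling noise to act in all directions.

\begin{assumption}\label{as:noise}
The covariance matrix $\Gamma$ of $\nabla_xF(0,\bfY)$ is positive definite.
\end{assumption}

Let $h_t$ be the image of $g_t$ under $x\mapsto u=\sqrt M\,x$, and set
\[
a:=\frac\alpha M,\qquad S:=H^{-1}\Gamma H^{-1},\qquad \Phi(u):=M\big(\hf(u/\sqrt M)-\min\hf\big).
\]
Let $z$ be a measurably chosen minimizer of $\Phi$, and let $c[h]$ be the barycentre of the probability measure proportional to $e^{-a\Phi}h$. The rule \eqref{eq:coll} is homogeneous, so $h_t$ solves \eqref{eq:boltz} with driver $c[h_t]=\sqrt M\,x^\alpha[g_t]$.

We compare $\Phi$ with a quadratic function with a Gaussian centre. For this we use a theorem of Bonis \cite[Theorem 1]{Bon}. Let $p\ge2$, and let $X_1,X_2,\dots$ be independent, identically distributed, centred vectors with identity covariance and a finite moment of order $p+2$. Then the $W_p$ distance between the law of $M^{-1/2}\sum_{j\le M}X_j$ and $\mathcal N(0,I_d)$ is $O(M^{-1/2})$.

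\begin{lemma}\label{lem:sample}
On an extension of the probability space there are an event $\cG$, a vector $\zeta\sim\mathcal N(0,S)$ and a variable $\Theta\ge1$ with
\[
\PP(\cG^c)\le Ce^{-M/C},\qquad \EE\Theta^{8d}\le C,\qquad \EE\big[\one_\cG e^{s|z|}\big]\le Ce^{Cs^2}\quad(s\ge0).
\]
On $\cG$ we have $\hL\le C$, $|z|\le r_0\sqrt M/4$ and, for $u\in\R^d$,
\begin{gather}
C^{-1}\min\{|u-z|^2,M\}\le\Phi(u)\le C|u-z|^2,\qquad|\nabla\Phi(u)|\le C|u-z|,\label{eq:well}\\
|z-\zeta|\le\frac{\Theta}{\sqrt M},\qquad|\nabla\Phi(u)-H(u-\zeta)|\le\frac{\Theta}{\sqrt M}(1+|u|^2).\label{eq:clt}
\end{gather}
\end{lemma}

\begin{proof}
Let $\ell_H$ be the least eigenvalue of $H$, and put $\bar L:=\EE L(\bfY)+1$, $G:=\sqrt M\nabla\hf(0)$ and $\hat H:=\nabla^2\hf(0)$. The vector $G$ is centred because $\nabla f(0)=0$. Fix $r\in(0,r_0/4]$ with $\bar Lr\le\ell_H/4$.

By \eqref{eq:basic}, there is $R'>r$ such that $\hf\ge\delta$ outside $B_{R'}$ whenever $\hL\le\bar L$. Let $\iota>0$ be the minimum of $f$ on the annulus $r\le|x|\le R'$. Choose a finite net of the annulus so fine that $\hL\le\bar L$ and $\hf\ge\iota/2$ on the net imply $\hf\ge\iota/4$ on the annulus. Define
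\[
\cG:=\{\hL\le\bar L,\ |\hat H-H|\le\ell_H/4,\ \hf\ge\iota/2\text{ on the net}\}.
\]
Hoeffding's inequality for sub-Gaussian variables gives the bound on $\PP(\cG^c)$.

On $\cG$ we have $\nabla^2\hf\ge(\ell_H/2)I_d$ in $B_r$, while $\hf\ge\min\{\iota/4,\delta\}>\hf(0)$ outside $B_r$. Hence $z/\sqrt M\in B_r$, $|z|\le2|G|/\ell_H$, and the lower bound in \eqref{eq:well} holds. The exponential moments of $|z|$ follow from those of $|G|$. The gradient bound in \eqref{eq:well} follows from part (2) of Assumption \ref{as:F} when $|u|<r_0\sqrt M$. Otherwise $|u-z|\ge3|u|/4$, and it follows from part (1). Integrating it gives the upper bound on $\Phi$.

By Bonis's theorem, we can construct $\zeta\sim\mathcal N(0,S)$ with $\|G+H\zeta\|_{L^{16d}}\le CM^{-1/2}$. For $|u|<r_0\sqrt M$, Taylor's formula gives $|\nabla\Phi(u)-G-\hat Hu|\le\hL|u|^2/\sqrt M$. For $|u|\ge r_0\sqrt M$,
\[
|\nabla\Phi(u)|+|H(u-\zeta)|\le C(\hL+|\zeta|)|u|\le C(\hL+|\zeta|)|u|^2/\sqrt M .
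\]
So the second inequality in \eqref{eq:clt} holds with $\Theta$ replaced by
\[
\Theta_0:=C\big(\hL+|\zeta|+\sqrt M|G+H\zeta|+\sqrt M|\hat H-H|\big),
\]
which is bounded in $L^{16d}$. Evaluating it at $u=z$ gives the first inequality with $\Theta:=C\Theta_0(1+|G|^2)$.
\end{proof}

The reference model uses the potential $\Phi^*(u):=\frac12(u-\zeta)\cdot H(u-\zeta)$. We write $c^*[h]$ for the barycentre of the probability measure proportional to $e^{-a\Phi^*}h$.

\subsection{Evolution of the mass near the minimizer}\label{ss:mass}

We first specify how close to $\zeta$ a driver has to be. For real $p$ and $s\ge0$, scaling gives $\EE|p+s\xi_1|^{-1/2}\le C(s+|p|)^{-1/2}$. Hence there is $K_0=K_0(\lambda,\sigma)\ge1$ such that, for deterministic $c$, the image $u'$ of $u$ under \eqref{eq:coll} satisfies
\begin{equation}\label{eq:K0}
\EE|u_i'-v|^{-1/2}\le K_0\big(|u_i-c_i|+|c_i-v|\big)^{-1/2},\qquad v\in\R .
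\end{equation}
Fix $r_1\in(0,1)$ with $\PP(|\zeta_i-v|\le2r_1)\le1/(8dK_0)$ for all $i$ and $v$, and put $\varepsilon:=r_1/(8dK_0)$. We call a random vector $c$ \emph{admissible} if $\|c-\zeta\|_{L^{2d}}\le\varepsilon$. By Markov's inequality, such a vector satisfies
\begin{equation}\label{eq:spread}
\PP(|c_i-v|\le r_1)\le\frac1{4dK_0}\qquad\text{for all }i\text{ and }v\in\R .
\end{equation}

We call a probability measure $h$ \emph{$K$-flat} if $\int|u|^2dh\le KM$ and there is a number $N\ge M^{-d/2}/K$ with
\[
h(B_1(w))\le KN\quad\text{and}\quad h(dw)\ge K^{-1}Ne^{-K|w|^2}dw\qquad\text{for }|w|\le r_0\sqrt M/2 .
\]
The same $N$ appears in both bounds, so it cancels in the Gibbs measure. This is what allows a threshold for $a$ that is independent of $M$.

\begin{proposition}\label{prop:mass}
There are constants $K,K_1$ such that, for large $a$ and $M$ and all $t\ge0$, the measure $h_t$ is $K$-flat and $c[h_t]$ is admissible. Moreover, for $t\ge T_M:=1+(2/\mu)\log M$, the measure $h_t$ belongs to
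\[
\cH:=\Big\{h\text{ probability measure}:\ \int|u|^2dh\le K_1,\quad h(du)\ge K_1^{-1}e^{-K_1|u|}du\Big\}.
\]
\end{proposition}

Two lemmas feed into each other in the proof. The first shows that admissible drivers preserve flatness. The second shows that flat measures have admissible consensus points. It is a quantitative Laplace principle in the spirit of \cite{FKR}.

\begin{lemma}\label{lem:coll}
Let $\chi(u):=\prod_i(1+D_i(u))^{-1}$. For admissible $c$ and all $u,w\in\R^d$,
\[
P_c(u,B_1(w))\le C\chi(u),\qquad P_c(u,dw)\ge\frac{\chi(u)}C\exp\Big(-\frac{C|w|^2}{(1+\min_i|u_i|)^2}\Big)dw .
\]
\end{lemma}

\begin{lemma}\label{lem:lap}
Let $h$ be $K$-flat and let $a,M$ be large, all constants being allowed to depend on $K$. Then
\begin{equation}\label{eq:lap}
|c[h]-z|^2\le C\,\frac{\log a}a\,(1+|z|^2)\ \text{ on }\cG,\qquad|c[h]|\le CM^{(d+1)/2}\hL^d\ \text{ for every sample}.
\end{equation}
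Consequently,
\begin{equation}\label{eq:close}
\|c[h]-\zeta\|_{L^{2d}}\le C\Big(\sqrt{\frac{\log a}a}+\frac1{\sqrt M}\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:coll}]
Given $c$, the coordinates of $u'$ are independent Gaussians with means $p_i=c_i+(1-\lambda)(u_i-c_i)$ and standard deviations $s_i=\sigma D_i(u-c)$. The conditional probability of a unit ball is thus at most
\[
\prod_i\min\{1,C/s_i\}\le C\chi(u-c)\le C\chi(u)(1+|c|)^d .
\]
Taking expectations proves the upper bound.

Let $R_1:=4(\EE|\zeta|+1)$. By \eqref{eq:spread} and Markov's inequality, with probability at least $1/2$ we have $|c|\le R_1$ and $|u_i-c_i|>r_1$ for all $i$. On this event,
\[
C^{-1}(1+D_i(u))\le s_i\le C(1+D_i(u)),\qquad |w_i-p_i|\le|w|+Cs_i .
\]
Inserting these bounds in the Gaussian density proves the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lap}]
Work on $\cG$. Put $Z_a:=\int e^{-a\Phi}dh$ and $\pi:=e^{-a\Phi}h/Z_a$. Jensen's inequality gives
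\begin{equation}\label{eq:jensen}
\int\Phi\,d\pi\le\frac2a\log\int e^{a\Phi/2}d\pi=\frac2a\log\frac{Z_{a/2}}{Z_a}.
\end{equation}
Integrating over $B_{a^{-1/2}}(z)$ and using \eqref{eq:well}, we find $Z_a\ge C^{-1}Na^{-d/2}e^{-C|z|^2}$. Next, cover $B_{r_0\sqrt M/4}(z)$ by unit balls centred at a maximal $1$-separated subset. Summing the bound $e^{-|u-z|^2/C}$ over these balls gives $Z_{a/2}\le CN+e^{-aM/C}\le CN$. Therefore
\[
\int_{|u-z|\le\sqrt M}|u-z|^2d\pi\le C\,\frac{\log a+|z|^2}a .
\]
Since $|z|^2\le M$ and $N\ge M^{-d/2}/K$, for large $a$ we also have
\begin{equation}\label{eq:far}
\int_{|u-z|>\sqrt M}|u-z|^2d\pi\le CM^{1+d/2}a^{d/2}e^{CM-aM/C}\le e^{-aM/(2C)} .
\end{equation}
This proves the first bound in \eqref{eq:lap}.

The second bound is \eqref{eq:crude} in rescaled variables, because $h(B_{r\sqrt M})\ge h(B_r)\ge M^{-d/2}r^d/C$ for $r\le1$. To obtain \eqref{eq:close}, use the first bound and \eqref{eq:clt} on $\cG$. On $\cG^c$, use the second bound, the Cauchy--Schwarz inequality and $\PP(\cG^c)\le Ce^{-M/C}$.
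\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mass}]
Let $t\ge0$ be such that $c[h_s]$ is admissible for all $s<t$; this is vacuous for $t=0$. By \eqref{eq:mom},
\begin{equation}\label{eq:energy}
\int|u|^2dh_s\le C(1+Me^{-\mu s/2}),\qquad s\le t .
\end{equation}
Since $\chi(u)\ge(1+|u|)^{-d}$, Jensen's inequality shows that
\[
N:=e^{-t}M^{-d/2}+\int_0^te^{-(t-s)}\int\chi\,dh_s\,ds\ \ge\ M^{-d/2}/C .
\]
On $B_{r_0\sqrt M}$, the density of $h_0$ lies between $\delta_0M^{-d/2}$ and $M^{-d/2}/\delta_0$. By \eqref{eq:boltz} and Lemma \ref{lem:coll}, $h_t$ is therefore $K$-flat with this $N$, and $K$ does not depend on $t,a,M$. For large $a$ and $M$, \eqref{eq:close} then gives $\|c[h_t]-\zeta\|_{L^{2d}}\le\varepsilon/2$. As $t\mapsto c[h_t]$ is continuous in $L^{2d}$, admissibility can never be lost. The first assertion and \eqref{eq:energy} thus hold for all times.

Now let $t\ge T_M$. By \eqref{eq:energy}, the second moment of $h_t$ is bounded and $h_{t-1}(B_C)\ge1/2$. Exactly two collisions occur in $[t-1,t]$ with probability $1/(2e)$. Fix $w\in\R^d$ and let $s=|w|^{1/2}$. By Lemma \ref{lem:coll}, the first collision takes any point of $B_C$ into the cube $[s,s+1]^d$ with probability at least $C^{-1}e^{-C|w|}$. From any point of this cube, the second collision has density at least $C^{-1}(1+s)^{-d}e^{-C|w|}$ at $w$. Hence $h_t\in\cH$ for a suitable $K_1$.
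\end{proof}

Every $h\in\cH$ is flat with $N=1$ and a constant depending only on $K_1$, so Lemma \ref{lem:lap} applies to it. Integrating over $B_{a^{-1/2}}(z)$ now gives the better bound
\begin{equation}\label{eq:Z}
\int e^{-a\Phi}dh\ge C^{-1}a^{-d/2}e^{-C|z|}\qquad\text{on }\cG .
\end{equation}
The same bound holds for $(\Phi^*,\zeta)$ in place of $(\Phi,z)$, for every value of $\zeta$. The numerator in \eqref{eq:jensen} is at most $1$, so
\begin{equation}\label{eq:lapstar}
|c^*[h]-\zeta|^2\le C\,\frac{\log a}a\,(1+|\zeta|^2),\qquad h\in\cH .
\end{equation}
In particular, for large $a$ and $M$, both $c[h]$ and $c^*[h]$ are admissible for all $h\in\cH$.

\subsection{Stability analysis of the rescaled model}\label{ss:stab}

We use a weighted H\"older distance, of the kind used in weak Harris theorems \cite{HMS}. Put $\gamma:=1-\rho^{1/2}$, fix $b\ge1$ with $\rho^{3/4}(b+4\|\zeta\|_{L^2}+4)\le\rho^{1/2}b$, and define
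\[
[\psi]:=\sup_{u\ne v}\frac{|\psi(u)-\psi(v)|}{|u-v|^{3/4}(b+|u|+|v|)},\qquad\|h-\tilde h\|:=\sup_{[\psi]\le1}\int\psi\,d(h-\tilde h).
\]
This distance is bounded on sets with bounded second moments. It dominates $W_1$, because every $1$-Lipschitz function has $[\psi]\le1$. For two random vectors, let
\[
\Delta(c,\tilde c):=\EE\big[(1+|c|+|\tilde c|)\,|c-\tilde c|\big].
\]
For admissible $c,c',\tilde c$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:tri}
\Delta(c,\tilde c)\le\Delta(c',\tilde c)+C\|c-c'\|_{L^2}.
\end{equation}
We first estimate how the distribution responds to a change of driver.

\begin{proposition}\label{prop:lin}
Let $k_t,\tilde k_t$ solve \eqref{eq:boltz} with admissible drivers $c_t,\tilde c_t$ and initial data in $\cH$. Then
\[
\|k_t-\tilde k_t\|\le Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-s)}\Delta(c_s,\tilde c_s)\,ds .
\]
\end{proposition}

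\begin{proof}
\emph{Step 1: equal drivers.} Let $[\psi]\le1$ and let $c$ be admissible. Use the same $A$ and $c$ for two starting points $u,v$. By the Cauchy--Schwarz inequality,
\[
|P_c\psi(u)-P_c\psi(v)|\le(\rho|u-v|)^{3/4}\big(b+\rho|u|+\rho|v|+4\|c\|_{L^2}\big).
\]
Hence $[P_c\psi]\le1-\gamma$, and the distance between two solutions with the same driver decays at rate $\gamma$. At the cost of a term $Ce^{-\gamma t}$, we may therefore assume $k_0=\tilde k_0=\mathcal N(0,I_d)$.

\emph{Step 2: negative moments.} Let $Q(k):=\max_i\sup_{v\in\R}\int|u_i-v|^{-1/2}dk$. Apply \eqref{eq:K0} conditionally on $c$, and distinguish whether $|c_i-v|\le r_1$ or not. By \eqref{eq:spread},
\[
Q(kP_c)\le\tfrac14Q(k)+K_0r_1^{-1/2}.
\]
The functional $Q$ is convex and $Q(k_0)<\infty$, so the Poisson representation gives $Q(k_t)\le C$ for all $t$. By \eqref{eq:mom}, also $\int|u|^2dk_t\le C$.

\emph{Step 3: change of driver.} Let $[\psi]\le1$. For deterministic $v\in\R^d$ we have $P_v\psi(u)=\EE\psi(u')$ with $u_i'=p_i+s_i\xi_i$. Here $p_i$ and $s_i=\sigma D_i(u-v)$ are Lipschitz functions of $v$. If $u_i\neq v_i$ for all $i$, differentiating the Gaussian density gives
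\[
\partial_{p_i}\EE\psi(u')=\frac{\EE[\psi(u')\xi_i]}{s_i},\qquad\partial_{s_i}\EE\psi(u')=\frac{\EE[\psi(u')(\xi_i^2-1)]}{s_i}.
\]
In both expectations we may subtract from $\psi(u')$ its value at $\xi_i=0$. It follows that
\[
|\nabla_vP_v\psi(u)|\le C(1+|u|+|v|)\sum_i|u_i-v_i|^{-1/4}.
\]
By Step 2 and the Cauchy--Schwarz inequality, the $k_t$-integral of the right-hand side is at most $C(1+|v|)$.

Fix realizations of $c_t$ and $\tilde c_t$, and let $v$ run along the segment between them. The map $v\mapsto P_v\psi(u)$ is continuous. By Step 2, for $k_t$-almost every $u$ the segment meets the hyperplanes $v_i=u_i$ in finitely many points. We may thus integrate the gradient bound along the segment and take expectations, which gives $\|k_tP_{c_t}-k_tP_{\tilde c_t}\|\le C\Delta(c_t,\tilde c_t)$. With Step 1 and \eqref{eq:boltz},
\[
\|k_t-\tilde k_t\|\le\int_0^te^{-(t-s)}\big((1-\gamma)\|k_s-\tilde k_s\|+C\Delta(c_s,\tilde c_s)\big)ds ,
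\]
and Gr\"onwall's inequality concludes the proof.
\end{proof}

We next estimate how the driver responds to the distribution. For a single sample, the consensus point is very sensitive to the mass near $z$. The point of the next proposition is that the sensitivity is small on average.

\begin{proposition}\label{prop:sens}
Let $a,M$ be large and $h,\tilde h\in\cH$.
\begin{enumerate}[(i)]
\item $\Delta(c^*[h],c^*[\tilde h])\le Ca^{-1/8}\log a\,\|h-\tilde h\|$.
\item If $a\le\sqrt M$, the same bound holds for $\Delta(c[h],c[\tilde h])$.
\item $\|c[h]-c^*[h]\|_{L^2}\le CM^{-1/2}$, with no upper restriction on $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with (ii). Write $c=c[h]$, $\tilde c=c[\tilde h]$ and $Z=\int e^{-a\Phi}dh$, so that
\[
c-\tilde c=Z^{-1}\int(u-\tilde c)e^{-a\Phi(u)}d(h-\tilde h).
\]
Let $n:=(1+|c|+|\tilde c|)(c-\tilde c)/|c-\tilde c|$, with $n:=0$ if $c=\tilde c$. Then $\Delta(c,\tilde c)=\int\psi\,d(h-\tilde h)$, where
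\[
\psi:=\EE\phi,\qquad\phi(u):=Z^{-1}\,n\cdot(u-\tilde c)\,e^{-a\Phi(u)} .
\]
Consider the quantity
\[
I(u):=\sqrt a\,|\phi(u)|+|\nabla\phi(u)|\le\frac{|n|}Z\Big(1+\sqrt a\,|u-\tilde c|\,\big(1+\sqrt a\,|\nabla\Phi(u)|\big)\Big)e^{-a\Phi(u)} .
\]
We claim that
\begin{equation}\label{eq:claim}
\EE I(u)\le C(1+|u|)\log a .
\end{equation}
Granting this, $|\psi(u)-\psi(v)|\le C(1+|u|+|v|)\min\{a^{-1/2},|u-v|\}\log a$. The minimum is at most $a^{-1/8}|u-v|^{3/4}$, so $[\psi]\le Ca^{-1/8}\log a$, as required.

On $\cG$, \eqref{eq:lap} and \eqref{eq:Z} give $|n|/Z\le Ca^{d/2}e^{C|z|}$ and $\sqrt a\,|\tilde c-z|\le C(1+|z|)\log a$. For $|u-z|\le\sqrt M$ we use \eqref{eq:well}. For $|u-z|>\sqrt M$ we have $\Phi\ge M/C$, and $|\nabla\Phi|\le C\sqrt M(1+\Phi)$ by \eqref{eq:basic}. There the factor $e^{-a\Phi}$ absorbs $e^{C|z|}$ and all powers of $a$, $M$ and $\Phi$. Altogether,
\begin{equation}\label{eq:I}
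I(u)\le C(\log a)\,e^{C|z|}a^{d/2}e^{-a|u-z|^2/C}+C(1+|u|)\qquad\text{on }\cG .
\end{equation}
On the part of $\cG$ where $|z-\zeta|\le a^{-1/2}$, we may replace $z$ by $\zeta$ after changing the constants. The density of $\zeta$ at $w$, multiplied by $e^{C|w|}$, is bounded. So this part contributes at most $C\log a$ to the expectation of the first term. By \eqref{eq:clt} and $a\le\sqrt M$, the rest of $\cG$ has probability at most $C(a/M)^{4d}\le Ca^{-4d}$. By the Cauchy--Schwarz inequality, it also contributes at most $C\log a$.

On $\cG^c$ we have $|z|\le C\sqrt M\hL$ by \eqref{eq:basic}, and hence $|\nabla\Phi|\le C\sqrt M\hL^2$ on $B_1(z)$ by Assumption \ref{as:F}. Therefore
\[
Z\ge C^{-1}(a\sqrt M\hL^2)^{-d}e^{-C\sqrt M\hL}.
\]
Moreover, $|\nabla\Phi|e^{-a\Phi}\le C\sqrt M\hL^2$ on $\R^d$ by \eqref{eq:basic}. With the second bound in \eqref{eq:lap} and $a\le\sqrt M$, this gives $I(u)\le C(1+|u|)e^{C\sqrt M\hL}$. By \eqref{eq:subg} and the Cauchy--Schwarz inequality,
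\[
\EE\big[\one_{\cG^c}e^{C\sqrt M\hL}\big]\le Ce^{C\sqrt M-M/C}\le C .
\]
This proves \eqref{eq:claim} and (ii).

The proof of (i) is the same, with $(\Phi^*,\zeta)$ in place of $(\Phi,z)$ and \eqref{eq:lapstar} in place of \eqref{eq:lap}. Since $\Phi^*$ is quadratic, the first term of \eqref{eq:I}, with $z=\zeta$, bounds $I(u)$ for all $u$ and all values of $\zeta$. There is no exceptional event, and no restriction on $a$ arises.

We turn to (iii). Put $\eta:=|z-\zeta|$. By \eqref{eq:lap} and \eqref{eq:lapstar}, the event $\cG^c$ contributes at most $Ce^{-M/C}$ to the norm. On $\cG\cap\{\eta>1\}$ we have $\Theta>\sqrt M$, so
\[
|c[h]-c^*[h]|\le C(1+|z|+|\zeta|)\,\Theta M^{-1/2},
\]
which contributes at most $CM^{-1/2}$. It remains to consider $\cG\cap\{\eta\le1\}$.

Let $B:=\{u:|u-z|\le\sqrt M\}$. For $\tau\in[0,1]$, put $\Phi_\tau:=\tau\Phi+(1-\tau)\Phi^*$. Let $\pi_\tau$ be the probability measure proportional to $\one_Be^{-a\Phi_\tau}h$, and let $v_\tau$ be its barycentre. With $\pi$ as in the proof of Lemma \ref{lem:lap},
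\[
|c[h]-v_1|=\Big|\int_{B^c}(u-v_1)\,d\pi\Big|\le2\int_{B^c}|u-z|\,d\pi\le Ce^{-M/C}
\]
by \eqref{eq:far}. The same estimate holds for $|c^*[h]-v_0|$, because $\Phi^*\ge M/C$ on $B^c$ and $|\zeta|\le\sqrt M$. It thus suffices to bound $|v_1-v_0|$.

By \eqref{eq:well}, there is a constant $K_2$ such that, on $B$,
\[
2|u-\zeta|^2/K_2-C\eta^2\le\Phi_\tau(u)\le C|u-\zeta|^2+C\eta^2 .
\]
Define
\[
J:=a^{d/2}\int e^{-a|u-\zeta|^2/K_2}dh,\qquad\Lambda:=1+|\zeta|+\log(1+J).
\]
Since $\zeta$ has a bounded density, Fubini's theorem gives $\EE J\le C$. Every moment of $\Lambda$ is therefore bounded independently of $a$ and $M$. Bounding the normalizing constant of $\pi_\tau$ from below by integration over $B_{a^{-1/2}}(\zeta)\subset B$, we obtain
\[
\int e^{a|u-\zeta|^2/K_2}d\pi_\tau\le CJe^{C|\zeta|+Ca\eta^2}\le e^{C(\Lambda+a\eta^2)} .
\]
Integrating the resulting tail bound yields
\begin{equation}\label{eq:fourth}
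\Big(\int|u-\zeta|^4d\pi_\tau\Big)^{1/2}\le C\Big(\frac\Lambda a+\eta^2\Big).
\end{equation}

If $a\eta^2\ge1$, then \eqref{eq:fourth} and \eqref{eq:clt} give $|v_1-v_0|\le C\Lambda\eta\le C\Lambda\Theta M^{-1/2}$. If $a\eta^2<1$, put $U:=\Phi-\Phi^*$ and differentiate:
\[
\frac{d}{d\tau}v_\tau=-a\int(u-v_\tau)\big(U(u)-U(\zeta)\big)d\pi_\tau .
\]
By \eqref{eq:clt}, $|U(u)-U(\zeta)|\le C\Theta M^{-1/2}|u-\zeta|(\Lambda^2+|u-\zeta|^2)$. H\"older's inequality and \eqref{eq:fourth} then give
\[
\Big|\frac{d}{d\tau}v_\tau\Big|\le C\,\frac{a\Theta}{\sqrt M}\Big(\frac{\Lambda^3}a+\frac{\Lambda^2}{a^2}\Big).
\]
In both cases $|v_1-v_0|\le C\Theta\Lambda^3M^{-1/2}$. Since $\|\Theta\Lambda^3\|_{L^2}\le C$, (iii) follows.
\end{proof}

\subsection{Convergence to the global minimum with second-order accuracy}\label{ss:conv}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
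Let Assumptions \ref{as:F}, \ref{as:g} and \ref{as:noise} hold, and let $\lambda,\sigma>0$ satisfy $\beta=\lambda^2+\kappa\sigma^2<2\lambda$. There are constants $a_0,M_0,C$, independent of $\alpha$, $M$ and $t$, such that every solution with $M\ge M_0$ and $a=\alpha/M\ge a_0$ has the following properties.
\begin{enumerate}[(i)]
\item For all $t\ge C\log M$,
\[
|m(t)-\xm|+|x^\alpha(t)-\xm|\le\frac CM,\qquad f(m(t))\le f(\xm)+\frac C{M^2}.
\]
\item For all $t\ge C\log M$,
\[
\Big|MV(t)-\frac{\beta\operatorname{tr}(H^{-1}\Gamma H^{-1})}{2(2\lambda-\beta)}\Big|\le C\Big(\sqrt{\frac{\log a}a}+\frac1{\sqrt M}\Big)\quad\text{and}\quad V(t)\ge\frac1{CM}.
\]
In particular, consensus does not form.
\item If in addition $\alpha\le M^{3/2}$, there is a stationary solution $g_\infty$ with
\[
W_1(g_t,g_\infty)\le CM^{-1/2}e^{-\gamma(t-T_M)/2},\qquad t\ge T_M .
\]
It is the same for all solutions whose initial data satisfy Assumption \ref{as:g} with the same constants.
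\end{enumerate}
\end{theorem}

\begin{proof}
Write $T=T_M$. By Proposition \ref{prop:mass}, $h_t\in\cH$ for $t\ge T$.

(i) Let $\check h_t$ be the image of $h_t$ under $u\mapsto-u$. Put $\bar h_t:=(h_t+\check h_t)/2\in\cH$ and $y(t):=\|h_t-\bar h_t\|$. Since $\bar h_t$ is symmetric, $c^*[\bar h_t]$ is an odd function of $\zeta$, and its law is symmetric. Let $k_t$, $t\ge T$, solve \eqref{eq:boltz} with this admissible driver, starting from $k_T=\bar h_T$. Then $k_t$ is symmetric. The distance is invariant under reflection, so
\[
y(t)=\tfrac12\|h_t-\check h_t\|\le\tfrac12\big(\|h_t-k_t\|+\|k_t-\check h_t\|\big)=\|h_t-k_t\| .
\]
By \eqref{eq:tri} and parts (i) and (iii) of Proposition \ref{prop:sens},
\begin{equation}\label{eq:drivers}
\Delta(c[h_t],c^*[\bar h_t])\le Ca^{-1/8}(\log a)\,y(t)+CM^{-1/2}.
\end{equation}
If $a_0$ is large enough, Proposition \ref{prop:lin} therefore gives
\[
y(t)\le Ce^{-\gamma(t-T)}+\int_T^te^{-\gamma(t-s)}\Big(\frac\gamma2\,y(s)+CM^{-1/2}\Big)ds .
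\]
By Gr\"onwall's inequality, $y(t)\le Ce^{-\gamma(t-T)/2}+CM^{-1/2}$. Hence $y(t)\le CM^{-1/2}$ for $t\ge T':=T+\gamma^{-1}\log M$.

Both $\bar h_t$ and $c^*[\bar h_t]$ have mean zero. Consequently $\sqrt M|m(t)|\le y(t)$, and $\sqrt M|x^\alpha(t)|$ is at most the left-hand side of \eqref{eq:drivers}. This proves the first estimate. The second follows because $f(x)\le C|x|^2$ near $0$.

(ii) For $t\ge T'$, \eqref{eq:close} and (i) give
\[
\Big|\,\EE\big|c[h_t]-\sqrt Mm(t)\big|^2-\operatorname{tr}S\,\Big|\le C\Big(\sqrt{\frac{\log a}a}+\frac1{\sqrt M}\Big).
\]
Integrate the equation for $V$ in \eqref{eq:mom} from time $T'$, at which $MV\le C$. This proves the first estimate for $t\ge T'+\mu^{-1}\log M$. Since $\operatorname{tr}S>0$, the second follows for large $a_0$ and $M_0$.

(iii) Let $\tilde h_t$ be either $h_{t+s}$ with $s\ge0$, or another rescaled solution as in the statement. Proposition \ref{prop:lin}, Proposition \ref{prop:sens}(ii) and Gr\"onwall's inequality give
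\[
\|h_t-\tilde h_t\|\le Ce^{-\gamma(t-T)/2},\qquad t\ge T .
\]
So $h_t$ converges in $W_1$ at this rate, to a limit $h_\infty\in\cH$ that does not depend on the solution. For every sample, $c[h_t]\to c[h_\infty]$. Letting $t\to\infty$ in \eqref{eq:boltz} gives $h_\infty=h_\infty P_{c[h_\infty]}$. Undoing the rescaling completes the proof.
\end{proof}

Taking $\alpha$ proportional to $M$ in parts (i) and (iii) gives the direct improvement of \eqref{eq:old}.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, fix $a\ge a_0$ and let $\alpha=aM$ with $M\ge\max\{M_0,a^2\}$. Then $m(t)$ converges exponentially fast to a point $\tilde x$ with
\[
f(\tilde x)\le f(\xm)+\frac{Ca^2}{\alpha^2}.
\]
\end{corollary}

\begin{remark}
If $\beta\ge2\lambda$, the identity for $\dot V$ in \eqref{eq:mom} gives $V(t)\ge V(0)$. The parameter range of Theorem \ref{thm:main} is thus the largest in which the variance can become small.

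Our hypotheses on $F$ and $g_0$ neither contain nor are contained in those of \cite{BH}. We drop boundedness, global smoothness and \eqref{eq:oldhyp}. We add independent sub-Gaussian samples of large size, conditions on $F$ at infinity and near $\xm$, and local density bounds on $g_0$. Some uniqueness condition on the minimizer is unavoidable in a global result. Indeed, if $g_0$ and every $F(\cdot,\bfy)$ are symmetric about a point, there is a solution whose mean stays at that point, even if it is a local maximum of $f$.
\end{remark}

\subsection{Emergence of consensus for small $\alpha/M$}\label{ss:cons}

In the opposite regime, consensus forms as in \cite{BH}, but without \eqref{eq:oldhyp}. Assumption \ref{as:noise} is not needed here.

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{as:F} and \ref{as:g} hold. There is $\theta\in(0,1]$, depending only on the data of Assumption \ref{as:F}, with the following property. If $\lambda^2+\kappa\sigma^2\le\theta\lambda$, there are constants $\alpha_0,a_1,C>0$ such that every solution with $\alpha_0\le\alpha\le a_1M$ satisfies
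\[
V(t)\to0,\qquad m(t)\to\tilde x\quad(t\to\infty),\qquad f(\tilde x)\le f(\xm)+C\,\frac{\log\alpha}\alpha .
\]
\end{theorem}

The proof consists of an entrance phase, as in \cite{FKR}, followed by trapping with an energy independent of $\alpha$. This scheme is used in \cite{CLS} for exact evaluations. The sampling noise is controlled by the next lemma, which adapts the change-of-measure argument of PAC-Bayesian statistics \cite{Cat,Zha}.

\begin{lemma}\label{lem:pac}
There are $\ell,a_1,K_3>0$ and $r_2\in(0,r_0/2]$, depending only on the data of Assumption \ref{as:F}, such that the following holds. Let $\alpha\le a_1M$ and $|v|\le r_2$. Let $g$ be a probability measure with finite second moment and $g(B_{r_2})>0$. Then $c=x^\alpha[g]$ satisfies
\[
\nabla f(v)\cdot(\EE c-v)+\ell\,\EE|c-v|^2\le-\frac1\alpha\EE\log\int e^{-\alpha(\hf(x)-\hf(v))}dg+\frac{K_3e^{-\alpha\delta/2}}{g(B_{r_2})}\int|x-v|^2dg .
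\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pac}]
In this proof, constants depend only on the data of Assumption \ref{as:F}. Put
\[
w(x):=e^{-\alpha(\hf(x)-\hf(v))},\qquad q(x):=\nabla f(v)\cdot(x-v)+\ell|x-v|^2 .
\]
Let $\varphi:=q\one_{B_R}$ in case (a) and $\varphi:=q$ in case (b). We first show that $\EE w\le e^{-\alpha\varphi}$ on $\R^d$.

Let $|x|\ge R$. In case (a), \eqref{eq:subg} gives $\EE w(x)\le e^{-\alpha\delta}\EE e^{\alpha r_2\hL}\le e^{-\alpha\delta/2}$ for $a_1\le1$ and small $r_2$. In case (b) we are free to enlarge $R$. For large $R$ and small $a_1,\ell$, \eqref{eq:subg} gives
\[
-\frac1\alpha\log\EE w(x)\ge\delta|x|^2-C(3+|x|)-Ca_1(3+|x|)^2\ge\frac\delta2|x|^2\ge q(x).
\]

Now let $|x|<R$. For small $\ell$ and $r_2$ we have $f(x)-f(v)\ge q(x)+\ell|x-v|^2$. Near $0$ this follows from strong convexity, and on the rest of $B_R$ from the positive lower bound on $f$. Since $|F(x,\bfY)-F(v,\bfY)|\le CL(\bfY)|x-v|$, the sub-Gaussian bound yields
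\[
\EE w(x)\le\exp\big(-\alpha(f(x)-f(v))+C\alpha^2|x-v|^2/M\big)\le e^{-\alpha q(x)}
\]
as soon as $Ca_1\le\ell$.

Let $Z:=\int w\,dg$ and $\pi:=wg/Z$. Two applications of Jensen's inequality give
\[
\EE\Big[\alpha\int\varphi\,d\pi+\log Z\Big]\le\EE\log\int e^{\alpha\varphi}w\,dg\le\log\int e^{\alpha\varphi}\,\EE w\,dg\le0 .
\]
By convexity, $q(c)\le\int q\,d\pi$, and case (b) follows. In case (a), we have $q(x)-\varphi(x)\le K_3|x-v|^2\one_{\{|x|\ge R\}}$. For $|x|\ge R$,
\[
\EE\,\frac{d\pi}{dg}(x)\le\frac{e^{-\alpha\delta}\,\EE e^{\alpha r_2\hL}}{g(B_{r_2})}\le\frac{e^{-\alpha\delta/2}}{g(B_{r_2})},
\]
which accounts for the last term in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Write $c_t=x^\alpha[g_t]$ and $T:=(4/\mu)\log\alpha$. Apply Lemma \ref{lem:pac} with $v=0$. Since $g_t\ge e^{-t}g_0$ and $\hf\le2\hL/\alpha$ on $B_{1/\alpha}$, we obtain
\[
\EE|c_t|^2\le C\,\frac{\log\alpha}\alpha+C\alpha^{4/\mu}e^{-\alpha\delta/2}\cE(t),\qquad t\le T .
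\]
For large $\alpha$, \eqref{eq:mom} gives $\dot\cE\le-\frac\mu4\cE+C\log\alpha/\alpha$ on $[0,T]$. Hence $\cE(T)\le C\log\alpha/\alpha$.

As long as $\cE(t)\le r_2^2/2$, we have $|m(t)|\le r_2$ and $g_t(B_{r_2})\ge1/2$, and we apply the lemma with $v=m(t)$. By Jensen's inequality, its logarithmic term is at most $\int(f-f(m))\,dg_t$. For $|v|\le r_2$ and all $x$, Assumption \ref{as:F} bounds $f(x)-f(v)-\nabla f(v)\cdot(x-v)$ by a multiple of $|x-v|^2$. Therefore
\[
\nabla f(m)\cdot(\EE c_t-m)+\ell\,\EE|c_t-m|^2\le K_4V,
\]
with $K_4$ depending only on the data of Assumption \ref{as:F}. Choose $\theta:=\min\{1,\ell/K_4\}$, so that $\mu/\beta\ge1/\theta$. By \eqref{eq:mom}, the function $\mathcal L:=f(m)+(2\lambda\ell/\beta)V$ satisfies
\[
\dot{\mathcal L}\le\lambda\big(K_4-2\ell\mu/\beta\big)V\le-\lambda K_4V .
\]
In the region under consideration, $\mathcal L$ is comparable to $\cE=|m|^2+2V$. For large $\alpha$, the solution therefore stays in this region for all $t\ge T$, with $\mathcal L(t)\le C\log\alpha/\alpha$ and $\int_T^\infty V\,dt<\infty$.

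Finally, let $\omega:=e^{-\alpha(\hf-\min\hf)}$. By \eqref{eq:basic}, $\omega$ is $C\alpha\hL^2$-Lipschitz, and $\int\omega\,dg_t\ge\frac12e^{-C\alpha\hL^2}$ for $t\ge T$. Hence
\[
|c_t-m|=\frac{\big|\int(x-m)(\omega(x)-\omega(m))\,dg_t\big|}{\int\omega\,dg_t}\le e^{C\alpha\hL^2}V(t).
\]
Since $\hL^2\le M^{-1}\sum_jL(\bfY^{(j)})^2$, we have $\EE e^{C\alpha\hL^2}\le(\EE e^{Ca_1L(\bfY)^2})^M$, which is finite after decreasing $a_1$. So $\dot m$ is integrable and $m(t)$ has a limit $\tilde x$. As $\mathcal L$ converges, so does $V$, and its limit is $0$ by integrability. The bound on $f(\tilde x)$ follows from the bound on $\mathcal L$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Objectives covered by the analysis}

Let $f$ be smooth and bounded, with bounded derivatives. Suppose it has a unique nondegenerate global minimum $f(0)=0$, and that $\liminf_{|x|\to\infty}f(x)>0$. Let $\phi:\R^d\to\R^d$ be smooth and compactly supported, with $\phi(x)=x$ near $0$. With $\bfY\sim\mathcal N(0,I_d)$, the cost $F(x,\bfy)=f(x)+\bfy\cdot\phi(x)$ belongs to the class of \cite{BH} and satisfies Assumptions \ref{as:F} and \ref{as:noise}. The number of local minima of $f$ is arbitrary.

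After normalization, both assumptions also hold for the randomly shifted Rastrigin function
\[
F(x,\bfy)=\sum_{i=1}^d\big[(x_i-y_i)^2-10\cos(2\pi(x_i-y_i))\big],\qquad\bfY\sim\mathcal U([-\tfrac14,\tfrac14]^d),
\]
which is unbounded. The stochastic Rastrigin function of \cite[Section 3]{BH}, with coefficients uniform on $[0.1,1.9]$, satisfies Assumption \ref{as:F} but has $\Gamma=0$. Only Theorem \ref{thm:cons} applies to it.

\subsection{Accuracy of LKBO-FVSe compared to fixed samples}

Let the assumptions of Theorem \ref{thm:main} hold, and let $\hat x_M:=z/\sqrt M$ be the SAA minimizer. It is the target of a single run of CBO-FFS. By Lemma \ref{lem:sample}, $\sqrt M\hat x_M$ converges in law to $\mathcal N(0,S)$. Its error is thus of exact order $M^{-1/2}$, against $O(1/M)$ for the mean of LKBO-FVSe.

Proposition \ref{prop:mass}, \eqref{eq:lap} and the bound $|\hat x_M|\le C\hL$ also give
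\begin{equation}\label{eq:bag}
|x^\alpha(t)-\EE\hat x_M|\le C\sqrt{\frac{\log\alpha}\alpha}+Ce^{-M/C}\qquad\text{for all }t\ge0 .
\end{equation}
For very large $\alpha$, the kinetic equation therefore averages SAA minimizers by itself. This supports the numerical observation in \cite[Subsection 3.2]{BH} that the method needs no outer averaging loop. That such averages have bias $O(1/M)$ is known in statistics, see \cite{ZDW}. However, \eqref{eq:bag} reaches this accuracy only when $\alpha$ is of order $M^2\log M$ or larger, whereas Theorem \ref{thm:main} holds from $\alpha=a_0M$ on.

\subsection{Optimality of the rate}

Let $d=1$, $Y\sim\mathcal U([-1,1])$ and $F(x,y)=(1+y/2)x^2-yx$. Then $f(x)=x^2$, and Assumptions \ref{as:F} and \ref{as:noise} hold. If $\bar Y$ denotes the sample mean, then
\[
\hat x_M=\frac{\bar Y}{2+\bar Y}=\frac{\bar Y}2-\frac{\bar Y^2}{2(2+\bar Y)},\qquad\EE\hat x_M\le-\frac{\EE\bar Y^2}6=-\frac1{18M}.
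\]
For large $M$ and all $\alpha\ge M^3$, \eqref{eq:bag} gives $x^\alpha(t)\le-1/(20M)$ for all $t$. By \eqref{eq:mom},
\[
\limsup_{t\to\infty}m(t)\le-\frac1{20M},\qquad\liminf_{t\to\infty}f(m(t))\ge\frac1{400M^2}.
\]
The orders in Theorem \ref{thm:main}(i) are therefore optimal among bounds uniform in $\alpha$. The example also shows that, with $\lambda,\sigma,g_0$ and $M$ fixed, the error need not vanish as $\alpha\to\infty$. An estimate free of $M$, such as \eqref{eq:old}, thus cannot hold for all $\alpha$ in our setting.

\section{Conclusion}\label{sec:concl}

We have proved global error bounds for the Boltzmann model of LKBO-FVSe on an infinite time horizon, with collision parameters and initial data independent of $\alpha$. When both theorems apply, consensus forms for $\alpha_0\le\alpha\le a_1M$ and fails for $\alpha\ge a_0M$. In the second regime, individual particles fluctuate at the scale $M^{-1/2}$, while their mean has optimality gap $O(M^{-2})$.

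Our results do not cover the window $a_1M<\alpha<a_0M$. For $\alpha>M^{3/2}$ we have proved the error bounds, but not convergence to a steady state. Finally, like the theorem of \cite{BH}, our theorems concern the kinetic equation, which describes infinitely many particles and uses an independent sample in each collision. A finite swarm that shares one sample per iteration has additional fluctuations, and it remains open whether time averaging recovers the same accuracy there.

\end{document}
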